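# On the Global Convergence of Rank-Normalized Hierarchical Decision Models with Independent Criteria

Claude

*Autonomous unpublished manuscript*

### Abstract

Identifiability ensures that only one model fits a decision maker, but not that training will find it. For hierarchical Choquet integrals (HCIs), experiments have suggested that training has a single attractor. We show that this can fail, even with independent criteria, known utilities and noiseless data. We then show that one change repairs it: every intermediate score is replaced by its percentile rank.

Assume that the hierarchy is given, that the criteria are independent with known continuous distributions, and that each node ranges over a convex class of monotone aggregators. If the target belongs to the normalized class, every model is joined to it by a path along which the population loss never increases. This holds at any depth, for regression, classification and pairwise comparisons. For the squared loss and finite-dimensional classes with slopes bounded above and below, every stationary point is a global minimum, and end-to-end projected stochastic gradient descent converges from every initialization. Its constants grow exponentially in the square of the depth. For Choquet nodes, it recovers all the fuzzy measures with squared error $O(1/T)$ after $T$ examples. No overparameterization or layerwise training is needed.

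## 1 Introduction

A hierarchical decision model evaluates an alternative by aggregating its criteria along a tree. Experts can read such a model one node at a time, which is why HCIs are used when decisions must be audited.

**Example 1.** A firm rates suppliers on four criteria: 1. unit price, 2. shipping cost, 3. quality, 4. delivery time. Criteria 1 and 2 form 5. cost. Nodes 5 and 3 form 6. value for money. Nodes 6 and 4 form 7. overall score.

When the aggregators are learned, the expert needs to know that the model under inspection is not an accident of the training run. Bresson et al. (2021) address one half of this requirement, namely whether the function computed by an HCI determines its parameters. Their conclusion raises the other half. Experiments point to a single attractor of training (Bresson et al. 2020a), and they ask for theory to support this observation. The loss is not convex, since the hidden aggregators are composed with one another.

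This paper gives conditions under which there is a single attractor. Moving an aggregator changes both the *order* in which it ranks the alternatives and the *scale* on which it reports to its parent. In a *rank-normalized* model the scale is frozen, because each node reports only a percentile rank. We prove that the remaining problem, learning the orders, has no traps.

With a given hierarchy and independent criteria, the contributions are as follows.

- Without normalization, the HCI of Example 1 with known utilities can have a spurious local minimum behind a loss barrier (Proposition 1).
- With normalization and a realizable target, all sublevel sets of the population loss are path-connected. If the target has no useless node, every strictly monotone local minimum is global (Theorem 1).
- For the squared loss and bounded slopes, stochastic gradient descent on all nodes at once converges from any starting point, up to a multiple of the approximation error (Theorems 2 and 3).
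- Under the same conditions, a realizable target with Choquet nodes has all its parameters recovered. With exact gradients, bounded fan-in, fixed slope bounds and logarithmic depth, polynomially many iterations suffice (Theorem 4).

Ordinary HCIs with unknown increasing utilities are covered as targets by enlarging the class at each node (Example 3 and Corollary 1).

Section 3 defines the models. Section 4 studies the loss landscape, and Section 5 establishes convergence. Proofs are in Appendix A.

## 2 Related Work

Fitting a single Choquet integral with fixed utilities is a convex problem. Fallah Tehrani et al. (2012) use this, and they make raw attributes commensurate through their distribution functions. We apply that device at every node. It can also be seen as an idealized form of batch normalization (Ioffe and Szegedy 2015) that fixes the whole distribution instead of two moments. Gradient training of HCIs was introduced by Bresson et al. (2020b), without a global convergence guarantee.

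For a single monotone unit, rank estimators (Cavanagh and Sherman 1998) and the Isotron (Kalai and Sastry 2009) exploit monotonicity to deal with an unknown scale. For one hidden layer with non-overlapping Gaussian inputs, Brutzkus and Globerson (2017) prove global convergence, and Du et al. (2018) find a spurious minimum once the output weights are also learned. Large width can remove spurious valleys of shallow networks (Venturi, Bandeira, and Bruna 2019). Skip connections can remove spurious minima in some shallow settings (Zimmermann et al. 2026).

The closest results for deep targets train one layer at a time (Malach and Shalev-Shwartz 2019; Dandi et al. 2025; Daniely 2026). Allen-Zhu and Li (2023) analyze joint training for overparameterized networks with quadratic activations and layers of decreasing importance. Furman et al. (2026) study tree tensor networks, whose nodes are multilinear, and show that a benign landscape need not make learning easy. To our knowledge, no earlier result gives convergence of joint training from every initialization for nonlinear monotone trees of arbitrary depth with one scalar per node.

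Our tools are classical. They are rearrangement inequalities (Tchen 1980), a Neyman–Pearson type exchange, the reliability inequality of Moore and Shannon (1956), and the standard analysis of stochastic approximation (Nemirovski et al. 2009).

## 3 Formal Background

### 3.1 Hierarchical Choquet Integral

A hierarchy is a rooted tree with leaves $1,\dots,n$, internal nodes $V$ and root $r$. Each $k\in V$ has a set $\mathrm{Ch}(k)$ of at least two children. Its depth is $\ell(k)$, with $\ell(r)=0$. The height is $D=1+\max_{k\in V}\ell(k)$.

A fuzzy measure on $[d]=\{1,\dots,d\}$ is a nondecreasing set function with $\mu(\emptyset)=0$ and $\mu([d])=1$. Its Choquet integral at $a\in\mathbb R^d$ is

$$C_\mu(a)=\min_j a_j+\sum_{\emptyset\ne A\subsetneq[d]}\mu(A)\Big(\min_{j\in A}a_j-\max_{j\notin A}a_j\Big)_+ .$$

It is affine in $\mu$ and nondecreasing in $a$. It satisfies $C_\mu(a+\tau\mathbf 1)=C_\mu(a)+\tau$, where $\mathbf 1=(1,\dots,1)$. An *ordinary HCI* applies a marginal utility $u_i$ at each leaf and a Choquet integral at each internal node.

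### 3.2 Rank Normalization

The following assumption holds throughout.

**Assumption H1.** The attributes $X_1,\dots,X_n$ are independent. Each takes values in an open interval, on which its known distribution function $P_i$ is continuous and strictly increasing.

Larger values are taken to be better. Let $\sigma(a)=1/(1+e^{-a})$ and $\operatorname{logit}=\sigma^{-1}$. We write percentile ranks as log-odds, so the score of leaf $i$ is $s_i=\operatorname{logit}P_i(X_i)$. It has the logistic density $\nu=\sigma(1-\sigma)$. The letter $U$ denotes a vector of independent logistic variables, and $\|\cdot\|_p$ denotes the $L^p$ norm.

**Definition 1.** An *aggregator* is a continuous nondecreasing map $h:\mathbb R^d\to\mathbb R$ with $h(a+\tau\mathbf 1)>h(a)$ for all $a$ and all $\tau>0$. Its *rank map* and its *normalization* are

$$R_h(y)=\operatorname{logit}\mathbb P(h(U)\le y),\qquad \bar h=R_h\circ h .$$

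A line parallel to $\mathbf 1$ meets each level set of $h$ at most once, so $h(U)$ has no atom. The range of $h$ is an open interval, which $R_h$ maps increasingly and homeomorphically onto $\mathbb R$. Hence $\bar h(U)$ is logistic.

**Definition 2.** A *rank-normalized model* is a family $\theta=(h_k)_{k\in V}$ of aggregators with $\|h_r(U)\|_2<\infty$. It computes

$$s_k=\bar h_k(s_{\mathrm{Ch}(k)})\quad(k\ne r),\qquad F_\theta=h_r(s_{\mathrm{Ch}(r)}).$$

By induction, every vector $s_{\mathrm{Ch}(k)}$ is distributed as $U$, whatever $\theta$ is. The map $R_{h_k}$ thus depends on $h_k$ alone and involves no data. We treat it as exactly computable, and likewise the conditional expectation in (3) below.

Each $h_k$ ranges over a **convex** class $\mathcal H_k$ of aggregators.

**Example 2.** The class $\mathcal H_k$ may consist of the maps $C_\mu$, with $\mu$ in any convex set of fuzzy measures, such as the 2-additive ones. One may also use $C_\mu(\sigma(a_1),\dots,\sigma(a_d))$. In Example 1, node 6 then aggregates the percentile of a supplier in cost with its percentile in quality.

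**Example 3.** Let $\mathcal H_k$ contain all aggregators (square-integrable at the root). Then every ordinary HCI with bounded, continuous, strictly increasing utilities is a rank-normalized model. Indeed, by induction, its value at a non-root node $j$ is $Q_j(s_j)$ for a continuous strictly increasing $Q_j$, and we take

$$h_k(a)=C_{\mu_k}\big((Q_j(a_j))_{j\in\mathrm{Ch}(k)}\big),\qquad Q_k=R_{h_k}^{-1}. \tag{1}$$

For $k\in V\setminus\{r\}$, let $Z_k$ collect the attributes outside the subtree of $k$. We write $F_\theta=G_k(s_k,Z_k)$. The map $G_k$ is continuous and nondecreasing in its first argument, and it does not involve $h_k$. The vector $Z_k$ is independent of all scores in the subtree of $k$.

### 3.3 Learning Problem

Stars denote a target $\theta^*$, with output $F^*$, scores $s_k^*$ and maps $G_k^*$. Write $F=F_\theta$ and $\Lambda(z)=\log(1+e^z)$. We consider three population losses.

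- *Regression.* Here $\mathbb E[Y\mid X]=F^*$, $\|Y\|_2<\infty$ and $L=\frac12\mathbb E(F-Y)^2$.
- *Classification.* Here $Y\in\{0,1\}$ has conditional mean $\sigma(F^*)$ and $L=\mathbb E[\Lambda(F)-YF]$.
- *Comparisons.* Here $X'$ is an independent copy of $X$, and $Y\in\{0,1\}$ has conditional mean $\sigma(F^*(X)-F^*(X'))$. The loss is the classification loss of $F(X)-F(X')$.

Each loss is convex in $F$ and is minimized by $F^*$. Each also has the form

$$L(\theta)=J(\text{law of }F)-\mathbb E[F\,\psi(F^*)] \tag{2}$$

with $\psi$ continuous and strictly increasing. The three choices of $\psi(z)$ are $z$, $\sigma(z)$ and $2\,\mathbb E\,\sigma(z-F^*(X'))-1$.

## 4 The Loss Landscape with a Fixed Hierarchy

### 4.1 Spurious Minima without Normalization

**Proposition 1.** *Consider ordinary HCIs on the tree of Example 1, with identity utilities. There are independent attributes with positive densities on $[0,1]$, and a target with strictly monotone fuzzy measures, for which the noiseless squared loss has a local minimum of positive value. Every path from this minimum to the target passes through a strictly larger loss.*

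### 4.2 Assumptions

We call $\theta$ *strictly monotone* if each $h_k$ is strictly increasing in each argument. We say that the target has *no useless node* if, for all $k\in V\setminus\{r\}$ and $b<b'$,

$$\mathbb P\big(G_k^*(b,Z_k)<G_k^*(b',Z_k)\big)>0 .$$

Strictly monotone targets satisfy this condition. So do targets whose nodes are Choquet integrals that depend on all their arguments, including minima and maxima.

### 4.3 Main Result

The key fact is that mixing an aggregator with another one improves their agreement at every pair of thresholds simultaneously.

**Lemma 1.** *Let $h,h^*$ be aggregators, $\rho\in(0,1]$ and $h_\rho=(1-\rho)h+\rho h^*$. Then*

$$K(a,b):=\mathbb P\big(\bar h_\rho(U)>a,\ \bar h^*(U)>b\big)-\mathbb P\big(\bar h(U)>a,\ \bar h^*(U)>b\big)\ge0$$

*for all $a,b$. If $\bar h\ne\bar h^*$, then $K>0$ on some open rectangle.*

Normalization makes this usable. The law of $F$ does not depend on the non-root aggregators, so they affect (2) only through the correlation term.

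**Theorem 1.** *Assume H1, let $L$ be any of the three losses, and let $\theta,\theta^*\in\prod_k\mathcal H_k$.*

*(a) Move the aggregators one at a time, children before parents, along the segments from $h_k$ to $h_k^*$. Then $L$ never increases. In particular, every sublevel set of $L$ is path-connected.*

*(b) Suppose that $\theta$ is strictly monotone, that $\theta^*$ has no useless node, and that $L(\theta)>L(\theta^*)$. Then there is a node $k$ such that replacing $h_k$ alone by $(1-\rho)h_k+\rho h_k^*$ strictly lowers $L$, for every $\rho\in(0,1]$. Hence $\theta$ is not a local minimum.*

The theorem needs no differentiability, and it places no restriction on the depth or the fan-in. By Example 3, it applies to the target of Proposition 1.

## 5 Global Convergence

Theorem 1 moves the nodes in a prescribed order, towards an unknown target. Gradient descent moves them all at once, each on the basis of inputs that are still wrong. This section shows that it succeeds nonetheless.

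We use the loss $L=\frac12\mathbb E(F-Y)^2$ and drop realizability. The point $\theta^*$ is now any reference model in the class, and

$$\eta=\|\mathbb E[Y\mid X]-F^*\|_2 .$$

### 5.1 Assumptions

Fix $\lambda\in(0,\frac12]$. A map $h$ is *$\lambda$-regular* if raising one argument by any $\tau>0$ raises $h$ by at least $\lambda\tau$, and raising all arguments by $\tau$ raises $h$ by at most $\tau$. Such a map is 1-Lipschitz for the sup norm. The integral $C_\mu$ is $\lambda$-regular when $\mu(A\cup\{j\})-\mu(A)\ge\lambda$ for all $j\notin A$.

**Assumption H2.** Each class is affinely parameterized as $h_k=b_{k,0}+\langle\theta_k,b_k\rangle$, with Lipschitz $b_{k,0}$ and $b_k$. The vector $\theta_k$ ranges over a compact convex Euclidean set $\Theta_k$ of diameter at most $\Delta$, and all the resulting aggregators are $\lambda$-regular. Moreover $\||b_k(U)|\|_4\le B$, and $\|F_\theta-Y\|_4\le S$ for all $\theta$.

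### 5.2 Structure of the Gradient

**Lemma 2.** *Let $h$ be $\lambda$-regular.*

*(a) All slopes of $R_h$ lie in $[1,1/\lambda]$.*

*(b) For every aggregator $h'$ and every $p\ge1$, $\|\bar h(U)-\bar h'(U)\|_p\le2\lambda^{-1}\|h(U)-h'(U)\|_p$.*

For $k\ne r$, put $y_k=h_k(s_{\mathrm{Ch}(k)})$ and $W_k=\partial_1G_k(s_k,Z_k)\,R_{h_k}'(y_k)$. The weight $W_k$ is defined almost surely and is computed by backpropagation. Set

$$g_k=(F-Y)\,W_k\,\Big(b_k(s_{\mathrm{Ch}(k)})-\mathbb E\big[b_k(U)\mid h_k(U)=y_k\big]\Big), \tag{3}$$

and $g_r=(F-Y)\,b_r(s_{\mathrm{Ch}(r)})$. Write $\nabla_kL=\mathbb E g_k$.

**Lemma 3.** *Under H1 and H2, the one-sided derivative of $L$ along the segment from $\theta_k$ to $\theta_k'\in\Theta_k$ is $\langle\nabla_kL,\theta_k'-\theta_k\rangle$.*

A point is *stationary* if all these derivatives are nonnegative. Training is ordinary projected stochastic gradient descent.

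> **Algorithm 1.** Start from any $\theta^0\in\prod_k\Theta_k$. At step $i=0,\dots,T-1$, draw a fresh example $(X,Y)$ and compute every $g_k$ at $\theta^i$. For all $k$ simultaneously, let $\theta_k^{i+1}$ be the projection of $\theta_k^i-\gamma_ig_k$ onto $\Theta_k$.

### 5.3 Detection of a Wrong Aggregator

Because of the centering in (3), the gradient sees only the part of $h_k^*$ that cannot be predicted from $h_k$. The next lemma shows that this part controls the whole error of the node.

**Lemma 4.** *Let $h,h^*$ be $\lambda$-regular, and let $v=\|h^*(U)-\mathbb E[h^*(U)\mid h(U)]\|_2$. Then*

$$\|\bar h(U)-\bar h^*(U)\|_2\le10\lambda^{-3}v .$$

*If both are Choquet integrals, then also $\operatorname{Var}(h^*(U)-h(U))\le25\lambda^{-4}v^2$.*

### 5.4 Main Result

For $k\in V\setminus\{r\}$, let $e_k=\|s_k-s_k^*\|_2$, and let $v_k$ be the quantity $v$ of Lemma 4 for $h_k,h_k^*$. At the root, let $e_r=\|F-F^*\|_2$ and $v_r=\|h_r^*(U)-h_r(U)\|_2$. Define

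$$\beta=\lambda^{2D},\qquad\alpha=\frac{\beta\lambda^6}{800},\qquad M=\frac4{\alpha\beta^3},\qquad\omega_k=M^{\ell(k)},\qquad C=nM^D .$$

Thus $C=n\lambda^{-O(D^2)}$.

**Theorem 2.** *Under H1 and H2, for all $\theta,\theta^*\in\prod_k\Theta_k$,*

$$\sum_{k\in V}\omega_k\langle\nabla_kL(\theta),\theta_k-\theta_k^*\rangle\ \ge\ \sum_{k\in V}\omega_k\Big(\frac\alpha2e_k^2+\frac\beta4v_k^2-\frac{\eta^2}{\beta^3}\Big). \tag{4}$$

In a suitably weighted geometry, the negative gradient therefore points towards a realizable target from everywhere. The weights serve only in the analysis, and the algorithm does not use them.

**Theorem 3.** *Assume H1 and H2.*

*(a) Every stationary point satisfies $\|F_\theta-F^*\|_2^2\le C\eta^2$. If $\eta=0$, every stationary point is a global minimum.*

*(b) From any initialization, Algorithm 1 with $\gamma_i=\Delta\lambda^D/(2SB\sqrt T)$ satisfies*

$$\frac1T\sum_{i<T}\mathbb E\|F_{\theta^i}-F^*\|_2^2\le C\Big(\frac{\Delta SB}{\sqrt T}+\eta^2\Big).$$

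Now let every node be a Choquet integral, with $\theta_k=(\mu_k(A))_A$. There is a $\kappa>0$, depending only on the largest fan-in, such that

$$\operatorname{Var}(C_\mu(U)-C_{\mu'}(U))\ge\kappa|\mu-\mu'|^2 . \tag{5}$$

Indeed, the left side is a quadratic form in $\mu-\mu'$. If it vanishes, then $C_\mu-C_{\mu'}$ is constant, hence zero, and evaluation at indicator vectors gives $\mu=\mu'$. Put $m=\beta\lambda^4\kappa/50$.

**Theorem 4.** *Assume H1, H2 with Choquet nodes, and $\eta=0$. The following hold from any initialization.*

*(a) Algorithm 1 with $\gamma_i=2/(m(i+2))$ satisfies*

$$\mathbb E\sum_k|\mu_k^T-\mu_k^*|^2\le\frac{CS^2B^2}{m^2T}.$$

*(b) With $\nabla_kL$ in place of $g_k$ and the constant step $\gamma=\alpha\beta^2/B^2$,*

$$\sum_k|\mu_k^T-\mu_k^*|^2\le C\Delta^2e^{-\gamma mT}.$$

*For fixed $\lambda$, bounded fan-in and $D=O(\log n)$, accuracy $\varepsilon\le\frac12$ is thus reached in $n^{O(1)}\log(1/\varepsilon)$ exact gradient iterations.*

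Finally, we return to ordinary HCIs with unknown utilities. The nodes of the trained model are monotone tables interpolated by the Choquet formula (Grabisch and Labreuche 2003; Gupta et al. 2016).

**Corollary 1.** *Assume H1 and $\|Y\|_4\le S_0$, and let $d$ be the largest fan-in. Suppose that $F^\circ=\mathbb E[Y\mid X]$ is an ordinary HCI on the given tree such that, for some $\delta>0$:*

- *all increments $\mu_k(A\cup\{j\})-\mu_k(A)$, $j\notin A$, are at least $\delta$;*
- *each utility is $u_i(X_i)=Q_i(s_i)$, for an unknown $Q_i$ with slopes in $[\delta,1]$.*

*For each $\varepsilon\in(0,\frac12]$ there are explicit classes of tables on which Algorithm 1, from any initialization, achieves*

$$\frac1T\sum_{i<T}\mathbb E\|F_{\theta^i}-F^\circ\|_2^2\le\varepsilon^2\quad\text{with}\quad T=O\big(\varepsilon^{-d-4}\log^{d+2}(1/\varepsilon)\big).$$

*The classes and the implied constant depend on the target only through the tree, $\delta$ and $S_0$.*

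The exponent of $\varepsilon$ depends on the fan-in alone. The utilities here are unbounded. Utilities with values in $[0,1]$ are covered by Theorem 1, but not by this rate.

## 6 Conclusion and Perspectives

A single attractor is not automatic for hierarchical decision models. With independent criteria and bounded slopes, it holds at every depth once intermediate scores are expressed as ranks. For Choquet nodes and a realizable target, all training runs then converge to the same fuzzy measures, so the expert has one model to validate.

Independence holds by design when alternatives are generated by randomizing each attribute separately, but it is restrictive for observational data. Our results also take the hierarchy as given, and they do not account for the cost or the error of approximating the rank maps. Rates for the two logistic losses remain open, as does the necessity of the factor $\lambda^{-O(D^2)}$. Proposition 1 concerns known utilities, so it leaves open the landscape of the unnormalized model with freely learned utilities.

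## A Proofs

We use three standard facts.

**(F1)** Among real pairs $(A,A')$ with given marginals, $\|A-A'\|_p$ is smallest, for $p\ge1$, when both are nondecreasing functions of one variable (Tchen 1980).

**(F2)** Hoeffding's identity (see Cuadras 2002). If $f,g$ are continuous and nondecreasing, and $f(A),g(A')$ are square-integrable, then

$$\operatorname{Cov}(f(A),g(A'))=\iint\big[\mathbb P(A>a,A'>b)-\mathbb P(A>a)\mathbb P(A'>b)\big]\,df(a)\,dg(b).$$

**(F3)** For square-integrable $f$, $\operatorname{Var}f(U)\le\sum_j\mathbb E\operatorname{Var}(f(U)\mid U_{-j})$ (Efron and Stein 1981).

### A.1 Proofs for the Loss Landscape

**Proof of Proposition 1.** We start from a degenerate instance. Let $X_2=0$ and $X_4=1$. Let $X_1,X_3$ be independent, each equal to $1$ with probability $\frac14$ and to $\frac12$ otherwise. The target has $\mu_5^*(\{1\})=1$ and takes the minimum at nodes 6 and 7, so $F^*=\min(X_1,X_3)$.

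The projection of $F^*$ onto affine functions of $(X_1,X_3)$ is

$$\hat F=\tfrac7{32}+\tfrac14X_1+\tfrac14X_3,\qquad\|\hat F-F^*\|_2^2=\tfrac9{1024}.$$

Write $p=\mu_5(\{1\})$, $q=\mu_6(\{3\})$ and $c=\mu_7(\{4\})$. On the compact set $\mathcal K=\{\theta:p\le\frac12\}$, node 5 outputs $pX_1\le X_3$. Hence

$$F=c+(1-c)(1-q)\,pX_1+(1-c)\,qX_3 .$$

This is affine, and it equals $\hat F$ exactly when $(c,q,p)=(\frac7{32},\frac8{25},\frac8{17})$. Since $\frac8{17}<\frac12$, compactness gives

$$0<\min_{\mathcal K}L<\min_{p=1/2}L .$$

The loss is jointly continuous in $\theta$, in $\theta^*$ and in the law of $X$ on $[0,1]^4$, for weak convergence. Both strict inequalities therefore survive a small perturbation that makes the target strictly monotone and gives each attribute a positive density. A minimizer over $\mathcal K$ then has $p<\frac12$, so it is a local minimum of positive loss. The target has $p>\frac12$, so every path to it crosses $p=\frac12$. ∎

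**Proof of Lemma 1.** Fix $a$. The events

$$E=\{\bar h(U)>a\}=\{h(U)>c\},\qquad E'=\{\bar h_\rho(U)>a\}=\{h_\rho(U)>c'\}$$

have the same probability. Put $c^*=(c'-(1-\rho)c)/\rho$. Then $h^*(U)>c^*$ on $E'\setminus E$, and $h^*(U)\le c^*$ on $E\setminus E'$.

An event $\{h^*(U)>c''\}$ contains $E'\setminus E$ if $c''\le c^*$, and it misses $E\setminus E'$ if $c''\ge c^*$. These two differences have equal probability, so $K(a,b)\ge0$ for all $b$. If their probability is positive, then $c^*$ lies in the range of $h^*$, and $K(a,R_{h^*}(c^*))=\mathbb P(E'\setminus E)>0$.

Suppose that their probability is zero for every $a$. Then $\bar h_\rho=\bar h$ almost everywhere, and everywhere by continuity. So $h_\rho$ is a function of $h$, and $h^*=\varphi\circ h$ for some $\varphi$. Both $h$ and $h^*$ are continuous and strictly increasing along lines parallel to $\mathbf 1$. Hence $\varphi$ is strictly increasing near every point of the range of $h$, and thus on that whole interval. This gives $\bar h^*=\bar h$.

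If $\bar h\ne\bar h^*$, the function $K$ is therefore positive somewhere. It is continuous, since the marginals have no atoms. ∎

**Proof of Theorem 1.** Let $k\ne r$, and suppose that $\bar h_j=\bar h_j^*$ at every internal node $j$ strictly below $k$. The model and the target then give the same scores to the children of $k$. These scores are distributed as $U$ and are independent of $Z_k$.

Let $\theta_\rho$ be obtained by replacing $h_k$ with $(1-\rho)h_k+\rho h_k^*$. This changes neither $G_k$ nor the law of $F$. Apply (2), and then (F2) conditionally on $Z_k$. The products of marginals cancel, leaving

$$L(\theta)-L(\theta_\rho)=\mathbb E\iint K(a,b)\;G_k(da,Z_k)\;(\psi\circ G_k^*)(db,Z_k)\ \ge0 . \tag{6}$$

(a) When a non-root node is moved, its descendants are already correct. Applying (6) from each point of its segment shows that $L$ is nonincreasing along the segment. When the root is moved, $F$ moves linearly to $F^*$. Then $L$ is convex along the segment and minimal at its end, so it is again nonincreasing.

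(b) Suppose that some non-root node has $\bar h_k\ne\bar h_k^*$, and choose one with no such descendant. By Lemma 1, $K>0$ on an open rectangle. The map $G_k(\cdot,Z_k)$ is strictly increasing. With positive probability, $\psi\circ G_k^*(\cdot,Z_k)$ increases across the other side of the rectangle. So (6) is strict.

If there is no such node, move the root. Convexity gives $L(\theta_\rho)\le(1-\rho)L(\theta)+\rho L(\theta^*)<L(\theta)$. ∎

### A.2 Proofs for the Gradient

We write points of $\mathbb R^d$ as $w+\tau\mathbf 1$, with $w\in\mathbb R^{d-1}\times\{0\}$. This change of variables preserves Lebesgue measure. The density $\nu_d$ of $U$ satisfies

$$\nu_d(w+\tau\mathbf 1)\le e^{-|w|_\infty},\qquad|\partial_\tau\log\nu_d(w+\tau\mathbf 1)|\le d . \tag{7}$$

**Proof of Lemma 2.** (a) For $z\in\mathbb R^d$, let $\pi_y(z)=\mathbb P(h(U+z)>y)$, and let $\chi$ be the indicator of this event. Given $U_{-j}$, the event is a half-line in $U_j$. Since $\sigma'=\sigma(1-\sigma)$,

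$$\partial_j\pi_y=\mathbb E\operatorname{Var}(\chi\mid U_{-j}).$$

Each such term is at most $\pi_y(1-\pi_y)$, and by (F3) their sum is at least $\pi_y(1-\pi_y)$. Hence $\tau\mapsto\operatorname{logit}\pi_y(\tau\mathbf 1)$ has slopes in $[1,d]$. This is the Moore–Shannon inequality together with its upper counterpart.

Let $y'=y+\tau$ with $\tau>0$. Regularity gives

$$\pi_{y'}(\tau\mathbf 1)\le\pi_y(0)\le\pi_{y'}\big(\tfrac{\tau}{d\lambda}\mathbf 1\big).$$

Since $R_h(y)=-\operatorname{logit}\pi_y(0)$, we get $\tau\le R_h(y')-R_h(y)\le\tau/\lambda$.

(b) Let $Q=R_h^{-1}$. The variable $Q(\bar h'(U))$ has the law of $h(U)$ and is an increasing function of $h'(U)$. By (F1), its $L^p$ distance to $h'(U)$ is at most $\|h(U)-h'(U)\|_p$. Its distance to $h(U)$ is therefore at most twice that. Now apply $R_h$ and use (a). ∎

It follows that each $\bar h_k$ has slopes at least $\lambda$ in each argument and is $\lambda^{-1}$-Lipschitz for the sup norm. Consequently,

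$$G_k,\,G_k^*\text{ have slopes in }[\lambda^D,\lambda^{1-D}],\qquad\lambda^D\le W_k\le\lambda^{-D}. \tag{8}$$

**Proof of Lemma 3.** At the root, $L$ is quadratic along the segment and the claim is immediate.

Let $k\ne r$, $h=h_k$, $f=\langle\theta_k'-\theta_k,b_k\rangle$ and $h_\epsilon=h+\epsilon f$ for $\epsilon\in[0,1]$. Let $\tau_\epsilon(w,y)$ solve $h_\epsilon(w+\tau\mathbf 1)=y$. Then

$$\mathbb P(h_\epsilon(U)\le y)=\int\!\!\int_{-\infty}^{\tau_\epsilon(w,y)}\nu_d(w+\tau\mathbf 1)\,d\tau\,dw .$$

The map $h$ is bi-Lipschitz on each line parallel to $\mathbf 1$. By Fubini's theorem, for almost every $y$ it has a derivative $\dot h$ along the line at $\tau_0(w,y)$, for almost every $w$. For such $y$ and $w$, and any real $c$,

$$\tau_\epsilon(w,y+\epsilon c)-\tau_0(w,y)=\epsilon\,(c-f)/\dot h+o(\epsilon),$$

where $f$ is evaluated at $w+\tau_0\mathbf 1$. For fixed $y$ and $c$, the left side is $O(\epsilon(1+|w|))$ uniformly in $w$. By (7) and dominated convergence,

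$$\frac d{d\epsilon}\Big|_{0^+}\mathbb P(h_\epsilon(U)\le y+\epsilon c)=\int\frac{(c-f)\,\nu_d}{\dot h}\,dw=p_h(y)\big(c-\mathbb E[f(U)\mid h(U)=y]\big),$$

where $p_h$ is the density of $h(U)$. Taking $y=h(u)$ and $c=f(u)$ gives, for almost every $u$,

$$\frac d{d\epsilon}\Big|_{0^+}\bar h_\epsilon(u)=R_h'(h(u))\big(f(u)-\mathbb E[f(U)\mid h(U)=h(u)]\big).$$

The score $s_k$ has a density and is independent of $Z_k$. So the Lipschitz map $G_k(\cdot,Z_k)$ is almost surely differentiable at $s_k$, and the difference quotients of $F$ converge almost surely to $W_k(f-\mathbb E[f\mid h])$. They are bounded in $L^4$, by Lemma 2(b) and (8). They therefore converge in $L^2$, and differentiating the squared loss gives (3). ∎

**Proof of Lemma 4.** Let $s=\bar h(U)$. Let $f$ be Lipschitz and nondecreasing along $\mathbf 1$, and put $v_f=\|f(U)-\mathbb E[f(U)\mid s]\|_2$.

*Claim.* There is a nondecreasing $\varphi$ with $\|f(U)-\varphi(s)\|_2\le5\lambda^{-2}v_f$. If $f$ is constant along $\mathbf 1$, then $\varphi$ can be taken constant.

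Let $\tau(w,a)$ solve $\bar h(w+\tau\mathbf 1)=a$. By Lemma 2,

$$\lambda\le\partial_a\tau\le\frac1{d\lambda}\le\frac1\lambda .$$

Write $f(w,a)$ and $q(w,a)$ for the values of $f$ and $\nu_d$ at $w+\tau(w,a)\mathbf 1$. In the coordinates $(w,a)$, the law of $U$ has density $q\,\partial_a\tau$. By (7), $|\partial_a\log q|\le1/\lambda$.

Let $\phi(a)$ and $\varsigma(a)^2$ be the mean and the variance of $f(\cdot,a)$ under the probability density proportional to $q(\cdot,a)$. A mean minimizes the squared error, so

$$\iint(f-\phi)^2q\,dw\,da\le\iint\big(f-\mathbb E[f(U)\mid s=a]\big)^2q\,dw\,da\le v_f^2/\lambda .$$

Using $\partial_a\tau\le1/\lambda$, we obtain

$$\|f(U)-\phi(s)\|_2\le v_f/\lambda,\qquad\|\varsigma(s)\|_2\le v_f/\lambda . \tag{9}$$

By (7) and the linear growth of $f$, the function $\phi$ is locally Lipschitz and can be differentiated under the integral. With moments taken under the same density, for almost every $a$,

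$$\phi'(a)=\mathbb E_a[\partial_af]+\operatorname{Cov}_a(f,\partial_a\log q)\ge-\varsigma(a)/\lambda .$$

So $\varphi=\phi+I$ is nondecreasing, where $I(a)=\lambda^{-1}\int_0^a\varsigma$.

For $a\ge0$ we have $\int_a^\infty\nu\le2\nu(a)$. Hence

$$\int_0^\infty I^2\nu=\int_0^\infty2I(a)I'(a)\Big(\int_a^\infty\nu\Big)da\le4\int_0^\infty|II'|\,\nu ,$$

and the same holds on the negative half-line. The Cauchy–Schwarz inequality, applied first to truncations of $I$, gives

$$\|I(s)\|_2\le4\|I'(s)\|_2\le4\lambda^{-2}v_f .$$

Together with (9), this proves the first part of the claim. If $\partial_af=0$, then $|\phi'|\le\varsigma/\lambda$, so $|\phi-\phi(0)|\le|I|$. The constant $\phi(0)$ then satisfies the same bound, and the claim is proved.

Apply the claim to $f=h^*$. Put $t=\bar h^*(U)$ and $\tilde\varphi=R_{h^*}\circ\varphi$. By Lemma 2, $\|t-\tilde\varphi(s)\|_2\le5\lambda^{-3}v$. The variables $s$ and $t$ have the same law and $\tilde\varphi$ is nondecreasing, so (F1) gives $\|s-\tilde\varphi(s)\|_2\le\|t-\tilde\varphi(s)\|_2$. Hence $\|s-t\|_2\le10\lambda^{-3}v$.

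For Choquet integrals, $f=h^*-h$ is constant along $\mathbf 1$ and $v_f=v$. The second part of the claim gives the variance bound. ∎

### A.3 Proofs of Convergence

**Proof of Theorem 2.** Put $\Gamma_k=\langle\nabla_kL,\theta_k-\theta_k^*\rangle$, $a=s_{\mathrm{Ch}(k)}$, $a^*=s^*_{\mathrm{Ch}(k)}$ and $F^\circ=\mathbb E[Y\mid X]$. Leaves have the same scores in both models, so

$$\hat e_k^2:=\mathbb E|a-a^*|^2=\sum_{j\in\mathrm{Ch}(k)\cap V}e_j^2 .$$

*Step 1: one node.* Let $k\ne r$ and $\xi=h_k^*(a)-\mathbb E[h_k^*(a)\mid s_k]$. Since $a$ is distributed as $U$, we have $\|\xi\|_2=v_k$. Since $a$ is independent of $Z_k$, we have $\mathbb E[\xi\mid s_k,Z_k]=0$. Both $F$ and $W_k$ are functions of $(s_k,Z_k)$. So (3) gives

$$\Gamma_k=\mathbb E[(F^\circ-F)W_k\xi]=\mathbb E[F^\circ W_k\xi].$$

Let $\tilde s=\bar h_k^*(a)$ be the score that the reference aggregator gives to the current inputs. Decompose

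$$F^\circ=G_k^*(\tilde s,Z_k)+\big(G_k^*(s_k^*,Z_k)-G_k^*(\tilde s,Z_k)\big)+(F^\circ-F^*).$$

By (8) and Lemma 2, the first term is a function of $h_k^*(a)$ with slopes at least $\lambda^D$. Given $(s_k,Z_k)$, its covariance with $h_k^*(a)$ is therefore at least $\lambda^D\operatorname{Var}(h_k^*(a)\mid s_k)$. As $W_k\ge\lambda^D$, this term contributes at least $\beta v_k^2$ to $\Gamma_k$.

We also have $\|s_k^*-\tilde s\|_2\le\hat e_k/\lambda$. So the other two terms have $L^2$ norms at most $\lambda^{-D}\hat e_k$ and $\eta$. Using $W_k\le\lambda^{-D}$, and Lemma 4 for $\|s_k-\tilde s\|_2$, we get

$$\Gamma_k\ge\beta v_k^2-\beta^{-1}v_k(\hat e_k+\eta),\qquad e_k\le10\lambda^{-3}v_k+\lambda^{-1}\hat e_k . \tag{10}$$

At the root, $\Gamma_r=\mathbb E[(F^\circ-F)(h_r^*-h_r)(a)]\ge v_r^2-v_r(\hat e_r+\eta)$ and $e_r\le v_r+\hat e_r$. So (10) holds there too.

*Step 2: summation.* The first inequality in (10) gives

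$$\Gamma_k\ge\tfrac\beta2v_k^2-\beta^{-3}(\hat e_k^2+\eta^2).$$

The second gives $\alpha e_k^2\le\frac\beta4v_k^2+\beta^{-3}\hat e_k^2$. Hence

$$\Gamma_k\ge\alpha e_k^2+\tfrac\beta4v_k^2-2\beta^{-3}\hat e_k^2-\beta^{-3}\eta^2 .$$

A child has $M$ times the weight of its parent, so

$$2\beta^{-3}\sum_k\omega_k\hat e_k^2=\frac{2}{\beta^3M}\sum_{j\in V\setminus\{r\}}\omega_je_j^2\le\frac\alpha2\sum_{j\in V}\omega_je_j^2 .$$

Summing the bounds on $\Gamma_k$ with weights $\omega_k$ yields (4). ∎

**Proof of Theorem 3.** Put $\Omega=\sum_k\omega_k$. Then $\Omega\le nM^{D-1}=C\alpha\beta^3/4$.

(a) At a stationary point every $\Gamma_k$ is nonpositive. So (4) gives $e_r^2\le2\Omega\eta^2/(\alpha\beta^3)\le C\eta^2$.

(b) Let $\Phi_i=\sum_k\omega_k|\theta_k^i-\theta_k^*|^2$. Projection onto $\Theta_k$ does not increase the distance to $\theta_k^*$. Therefore

$$\mathbb E[\Phi_{i+1}\mid\theta^i]\le\Phi_i-2\gamma_i\sum_k\omega_k\Gamma_k+\gamma_i^2\sum_k\omega_k\,\mathbb E[|g_k|^2\mid\theta^i]. \tag{11}$$

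By (8) and Hölder's inequality, $\mathbb E[|g_k|^2\mid\theta^i]\le4S^2B^2/\beta$. Insert (4), keep only $e_r^2$ among its positive terms, and sum over $i$. Since $\Phi_0\le\Omega\Delta^2$,

$$\frac1T\sum_{i<T}\mathbb E\,e_r^2(\theta^i)\le\frac\Omega\alpha\Big(\frac{\Delta^2}{\gamma T}+\frac{4\gamma S^2B^2}\beta+\frac{2\eta^2}{\beta^3}\Big).$$

The stated step size and $\Omega/\alpha\le C\beta^3/4$ give the result. ∎

**Proof of Theorem 4.** By Lemma 4 and (5), $v_k^2\ge\lambda^4\kappa|\mu_k-\mu_k^*|^2/25$ at every node, including the root. So (4) yields

$$2\sum_k\omega_k\Gamma_k\ge\alpha\sum_k\omega_ke_k^2+m\Phi . \tag{12}$$

(a) By (11) and (12),

$$\mathbb E\Phi_{i+1}\le\frac i{i+2}\,\mathbb E\Phi_i+\frac{16\,\Omega S^2B^2}{\beta m^2(i+2)^2}.$$

Multiply by $(i+1)(i+2)$ and sum over $i<T$. This gives $\mathbb E\Phi_T\le16\,\Omega S^2B^2/(\beta m^2T)$. Finally, $16\Omega/\beta\le C$ and $\omega_k\ge1$.

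(b) For $k\ne r$, the centered factor in (3) is orthogonal to functions of $(s_k,Z_k)$. In $\mathbb Eg_k$ we may thus replace $F-Y$ by $G_k^*(s_k,Z_k)-G_k^*(s_k^*,Z_k)$. By (8), $|\nabla_kL|\le Be_k/\beta$. The same bound is immediate at the root.

With exact gradients, the last term of (11) is therefore at most

$$\gamma^2B^2\beta^{-2}\sum_k\omega_ke_k^2=\gamma\alpha\sum_k\omega_ke_k^2 .$$

By (12), $\Phi_{i+1}\le(1-\gamma m)\Phi_i\le e^{-\gamma m}\Phi_i$, and $\Phi_0\le C\Delta^2$. For bounded fan-in, $\kappa^{-1}$, $B$ and $\Delta$ are bounded. Then $1/(\gamma m)=\lambda^{-O(D)}$ and $\log C=O(\log n+D^2\log(1/\lambda))$, which gives the iteration count. ∎

**Proof of Corollary 1.** Represent $F^\circ$ by the aggregators $h_k^\circ$ of (1). If the maps $Q_j$ of the children have slopes in $[\delta^l,1]$, then $h_k^\circ$ is $\delta^{l+1}$-regular. By Lemma 2, $Q_k$ then has slopes in $[\delta^{l+1},1]$. So all the $h_k^\circ$ are $\lambda$-regular for $\lambda=\delta^{D+1}$.

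Normalization ignores additive constants, so we may assume $h_k^\circ(0)=0$ for $k\ne r$. At the root, $|h_r^\circ(0)|\le|\mathbb EY|+\mathbb E|U|_\infty\le S_0+2d$.

Consider a node with $d'\le d$ children, and a grid of mesh $\zeta$ on $[-H,H]^{d'}$ that contains $0$. Take the class

$$h(a)=\lambda\textstyle\sum_ja_j+\mathcal I_\theta(\operatorname{clip}a).$$

Here clip is the projection onto the cube, and $\theta$ is a table of values on the grid. The map $\mathcal I_\theta$ interpolates the table linearly on the simplices obtained by ordering the local coordinates in each cell. We require that:

- the table is nondecreasing;
- it increases by at most $(1-d'\lambda)\zeta$ along the main diagonal of each cell;
- $|\theta(0)|\le S_0+2d$.

On each simplex, the partial derivatives of $\mathcal I_\theta$ are the increments along a monotone path through the cell, divided by $\zeta$. They are nonnegative and sum to at most $1-d'\lambda$, so $h$ is $\lambda$-regular. The features are barycentric weights. Thus H2 holds with $B=1$, $S=O(1)$ and $\Delta^2=O((H/\zeta)^dH^2)$, for $H\ge1\ge\zeta$.

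Let $\theta_k^*$ be the table of values of $h_k^\circ(a)-\lambda\sum_ja_j$, which meets the three requirements. Then $|h_k^*(a)-h_k^\circ(a)|\le\zeta+|a-\operatorname{clip}a|_\infty$. The logistic tail bound gives

$$\|h_k^*(U)-h_k^\circ(U)\|_2\le\varepsilon_0:=\zeta+2\sqrt d\,e^{-H/2}.$$

By Lemma 2, the $L^2$ error at a non-root node is at most $2\varepsilon_0/\lambda$ plus $1/\lambda$ times the sum of the errors of its children. At the root, it is at most $\varepsilon_0$ plus that sum. Hence $\eta\le2n\lambda^{-D}\varepsilon_0$.

Choose $\zeta$ of order $\varepsilon$ and $H$ of order $\log(1/\varepsilon)$ so that $(C+1)\eta^2\le\varepsilon^2/4$. Choose $T$ of order $\Delta^2\varepsilon^{-4}$ so that $C\Delta SB/\sqrt T\le\varepsilon^2/4$. Theorem 3(b) and the inequality $\|F-F^\circ\|_2^2\le2\|F-F^*\|_2^2+2\eta^2$ complete the proof. ∎
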